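\documentclass[12pt]{article}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{times}
\usepackage{enumerate}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\title{When Does a Greatest Secret and Plausibly Deniable Communication Exist?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sender wants to inform a receiver through a message that is independent of the state, while keeping her action explainable by her baseline information. For finitely many states and messages and single-crossing preferences, Cheng, Kim, and Tam (2026) give two sufficient conditions under which one such communication is best for every receiver. This paper gives a necessary and sufficient condition, valid for every baseline in their model. A greatest communication exists if and only if an explicit condition on triples of states holds and a linear system of polynomial size is feasible. Whenever it exists, it can be chosen direction-ordered, and the information it conveys has a closed form. The paper also determines exactly when secrecy costs nothing beyond plausible deniability, a question those authors left open.
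\end{abstract}

\section{Introduction}

Someone who passes on sensitive information often does not know how it will be used. An employee who alerts a compliance officer may know that worse misconduct calls for a stronger response, but not how much evidence this officer needs before she acts. Without constraints, his ignorance would be harmless, since telling her everything suits every officer. Under surveillance, some states may have to remain indistinguishable, and different receivers may disagree about which ones. This paper asks when a single protocol is nevertheless best for all of them.

The setting is that of Cheng, Kim, and Tam (2026), henceforth CKT. States and messages are finite. The receiver sees a public baseline message, and the sender correlates his own message with it. \emph{Secrecy} requires his message to be independent of the state. \emph{Plausible deniability} requires her action to be one that the baseline message alone could justify. Receivers have single-crossing preferences and a common interior default action. A feasible structure is \emph{greatest} if every such receiver weakly prefers it to every other feasible structure.

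CKT prove that a greatest structure exists in two cases. In the first (their Theorem 3), at most one baseline message has a likelihood that is non-monotone in the state. In the second (their Theorem 4), the non-monotone messages are so rare that they never compete for the same sender's message. Both results use a \emph{direction-ordered} construction, which lays out the decreasing, non-monotone, and increasing messages in that order. CKT show that their swapping argument breaks down with two non-monotone messages, and they give no necessary condition for existence.

The main result here, Theorem \ref{thm:main}, settles existence for every baseline. Its starting point is a sharp lower bound on how often a non-monotone message must leave two given states indistinguishable. A greatest structure exists if and only if these bounds can all be attained at once and the baseline satisfies an \emph{all-or-nothing} condition on triples of states. The first requirement is equivalent to a linear system of polynomial size. Neither depends on the prior or on the number of actions. Moreover, whenever any structure is greatest, some direction-ordered structure is greatest, however many non-monotone messages there are.

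The characterization has several consequences. If there are at least two non-monotone messages, and all non-monotone messages are possible in every state, then a greatest structure, when one exists, can be chosen so that these messages reveal the state up to two adjacent values (Corollary \ref{cor:full}). A baseline with three states, four messages, and monotone likelihood ratios can fail to admit a greatest structure, so CKT's guarantee for three such messages cannot be extended to four (Example \ref{ex:running}). Theorem \ref{thm:PD} determines when the best plausibly deniable structure can also be made secret, which is the question CKT leave open after their Theorem 4. Theorem \ref{thm:secrecy} gives a closed-form existence criterion under secrecy alone, for the same class of receivers.

Section \ref{sec:model} recalls the model. Section \ref{sec:pooling} derives the pairwise bounds and shows when they are compatible. Section \ref{sec:optimal} contains the characterization and its consequences. Section \ref{sec:discussions} examines the conditions, and Section \ref{sec:conclusion} closes the paper. Proofs are collected in the appendix.

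\subsection{Related Literature}

The closest work is CKT. I take from it the model, the description of plausible deniability by monotone likelihoods, the reduction to the signal representations of Green and Stokey (2022), and the direction-ordered layout. Their Theorems 3 and 4 are special cases of Theorems \ref{thm:main} and \ref{thm:PD} below. Cavounidis, Furlan, and Georgiadis-Harris (2025) show that perfect secrecy in the sense of Shannon (1949) allows full revelation exactly when the likelihoods of each baseline message sum to at most one across states. Theorem \ref{thm:PD} extends this to plausible deniability, and Theorem \ref{thm:secrecy} identifies the other baselines that have a greatest secret structure.

Strack and Yang (2024) and He, Sandomirskiy, and Tamuz (2026) describe undominated signals under independence constraints. Ercan (2026, Proposition 28.25) gives a simplex criterion for a Blackwell-greatest private channel. That criterion ranks the released signal as information about the underlying data. Here, the two messages together are ranked as information about the protected state, and only by single-crossing receivers.

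The proofs borrow from three other sources. The sufficiency argument adapts the quantile matching of Lehmann (1988), and uses the observation of Quah and Strulovici (2009) that a decreasing profile of actions is dominated by a constant action; see also Kim (2023). Jewitt (2007) relates Lehmann's order to comparisons on pairs of states under monotone likelihood ratios. The joint structures here need not have that property, and pairwise comparisons alone turn out not to suffice. Next, attaining all pairwise bounds is a form of pairwise counter-monotonicity, and Lemma \ref{lem:blocks} is a set-valued version of a dichotomy of Dall'Aglio (1972); see Lauzier, Lin, and Wang (2023). Finally, the exchange in Lemma \ref{lem:uncross} is modeled on Kempe chains in graph coloring.

\section{The Model}\label{sec:model}

\subsection{Setup}

States are $\Omega=\{1,\dots,n\}$, with a full-support prior $\mu$. The action set $A$ is finite and totally ordered, and contains a default action $a_0$ that is neither the lowest nor the highest. The class $\mathcal U$ consists of the utilities $u:A\times\Omega\to\mathbb R$ for which $a_0$ is uniquely optimal under $\mu$ and single crossing holds: for $a'>a$ and $k>j$,
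\[
u(a',j)\ge(>)\,u(a,j)\quad\Longrightarrow\quad u(a',k)\ge(>)\,u(a,k).
\]

The baseline message lies in a finite set $X$ and equals $x$ with probability $f_k(x)$ in state $k$. Split $X$ into the sets $D$, $I$, and $S$ of messages whose likelihood is weakly decreasing, weakly increasing, and non-monotone, with constant likelihoods placed in $D$. Write $D_k$, $I_k$, and $S_k$ for the probabilities of these sets in state $k$. The sender chooses a finite set $Y$ and a joint structure $h:\Omega\to\Delta(X\times Y)$ whose $X$-marginal is $f$. The receiver observes $(x,y)$ and acts.

\subsection{Secrecy and Plausible Deniability}

A structure is \emph{secret} if its $Y$-marginal is the same in all states. It is \emph{plausibly deniable} if any action optimal after $(x,y)$ for some utility in $\mathcal U$ is optimal after $x$ alone for some utility in $\mathcal U$. By Theorem 1 of CKT, plausible deniability is equivalent to the following condition for every $y$:\footnote{CKT also require $h(d,y|\cdot)$ to be constant when $f_\cdot(d)$ is. This follows from \eqref{eq:monotone}, since decreasing functions with a constant sum are constant.}
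\begin{equation}\label{eq:monotone}
\begin{aligned}
&h(d,y|\cdot)\text{ is weakly decreasing for all }d\in D,\\
&h(i,y|\cdot)\text{ is weakly increasing for all }i\in I.
\end{aligned}
\end{equation}
Let $\mathcal H^{PD}$ be the set of structures satisfying \eqref{eq:monotone}, and $\mathcal H^{SPD}$ the set of those that are also secret.

\subsection{Sender's Communication Problem}

The value of $h$ to a receiver with utility $u$ is
\[
V_u(h)=\sum_{x,y}\max_{a\in A}\sum_k\mu(k)\,h(x,y|k)\,u(a,k).
\]
A structure $h\in\mathcal H$ is \emph{greatest} in a set $\mathcal H$ if $V_u(h)\ge V_u(h')$ for all $h'\in\mathcal H$ and all $u\in\mathcal U$. The question is when $\mathcal H^{SPD}$ has a greatest element.

\section{Unavoidable Pooling}\label{sec:pooling}

\subsection{Codes and Direction-Ordered Representations}

It is convenient to name each sender's message by the baseline messages that accompany it in the different states. A \emph{word} is a vector $w\in X^n$ such that, for $j<k$, we have $w_j=w_k$ whenever $w_k\in D$ or $w_j\in I$. Thus a word repeats one letter of $D$ in states $1,\dots,p$, has letters of $S$ in states $p+1,\dots,q$, and repeats one letter of $I$ afterwards. The pair $(p,q)$, with $0\le p\le q\le n$, is its \emph{frame}.

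\begin{definition}
A \textbf{code} is a probability distribution $\pi$ over words with $\pi(w_k=x)=f_k(x)$ for all $k$ and $x$. It induces the structure $h_\pi(x,w|k)=\pi(w)\mathbf 1\{w_k=x\}$.
\end{definition}

Under $h_\pi$, a receiver who sees $(x,w)$ learns exactly that the state lies in the \emph{block} $B_x(w)=\{k:w_k=x\}$.

CKT construct codes by painting one copy of $[0,1)$ for each state. Set $f_{n+1}(d)=D_{n+1}=0$ and $f_0(i)=I_0=0$. Divide $[D_{k+1},D_k)$ into pieces of lengths $f_k(d)-f_{k+1}(d)$, and paint the piece for $d$ with $d$ in states $1,\dots,k$. Divide $[1-I_k,1-I_{k-1})$ into pieces of lengths $f_k(i)-f_{k-1}(i)$, and paint the piece for $i$ with $i$ in states $k,\dots,n$. In state $k$, this leaves the interval
\[
W_k=[D_k,1-I_k).
\]
Paint it in any way that gives each $s\in S$ length $f_k(s)$. Reading the $n$ colors at a uniformly drawn point yields a code. Codes obtained in this way are \emph{direction-ordered}.

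The next lemma restates Theorem 2 of CKT.

\begin{lemma}\label{lem:codes}
Every code induces an element of $\mathcal H^{SPD}$, and every element of $\mathcal H^{SPD}$ is a garbling of $h_\pi$ for some code $\pi$.
\end{lemma}

\subsection{A Sharp Bound for Two States}

For $s\in S$ and $j<k$, define the \emph{excess}
\[
e_{jk}(s)=f_j(s)+f_k(s)+I_j+D_k-1.
\]
A word with $w_j\in I$ or $w_k\in D$ cannot show $s$ in either state. The remaining words have probability $1-I_j-D_k$, and the excess measures how far this falls short of the room that $s$ needs to keep $j$ and $k$ apart. Write $r^+=\max\{r,0\}$.

\begin{lemma}\label{lem:bound}
Fix $j<k$. Every code satisfies $\pi(w_j=w_k=s)\ge e_{jk}(s)^+$ for all $s\in S$, and some code attains equality for all $s\in S$.
\end{lemma}

The code that attains the bound may depend on the pair of states.

\begin{definition}
A code is \textbf{tight} if $\pi(w_j=w_k=s)=e_{jk}(s)^+$ for all $s\in S$ and all $j<k$. States $j<k$ are \textbf{linked} by $s$ if $e_{jk}(s)>0$.
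\end{definition}

\subsection{Characterization of Tight Codes}

All direction-ordered codes give the same distribution over frames. Call a frame $c=(p,q)$ a \emph{cell} if its probability $\lambda_c$ under this distribution is positive, and let $J_c=\{p+1,\dots,q\}$. The cells correspond to the at most $2n+1$ intervals into which the points $D_k$ and $1-I_k$ cut $[0,1)$, and the $\lambda_c$ are the lengths of these intervals.

A set $B\subseteq J_c$, possibly empty, is \emph{admissible} for $(c,s)$ if
\begin{enumerate}[(a)]
\item any two states of $B$ are linked by $s$; and
\item whenever $j<k$ are linked by $s$, $j\le q$, and $k>p$, the set $B$ contains $j$ or $k$.
\end{enumerate}
There are at most $n+1$ admissible sets for each $(c,s)$, by Lemma \ref{lem:blocks}. Give each a variable $z(c,s,B)\ge0$, and consider the system
\begin{equation}\tag{L}\label{eq:L}
\begin{aligned}
\sum_{B}z(c,s,B)&=\lambda_c&&\text{for all }c\text{ and }s\in S,\\
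\sum_{s\in S}\sum_{B\ni k}z(c,s,B)&=\lambda_c&&\text{for all }c\text{ and }k\in J_c,\\
\sum_{c}\sum_{B\ni k}z(c,s,B)&=f_k(s)&&\text{for all }k\text{ and }s\in S.
\end{aligned}
\end{equation}
It has $O(n^2|S|)$ variables, whereas the number of words is exponential in $n$ once $|S|\ge2$.

\begin{proposition}\label{prop:tight}
The following are equivalent: (i) there is a tight code; (ii) there is a direction-ordered tight code; (iii) system \eqref{eq:L} has a nonnegative solution. For rational $f$, one can decide in polynomial time whether they hold, and if so construct a direction-ordered tight code.
\end{proposition}

The following example is used throughout.

\begin{example}\label{ex:running}
Let $n=3$ and $0<\theta\le5$, and let
\[
20f=\begin{array}{c|cccc}
&d&s&s'&i\\\hline
1&10&8&1&1\\
2&3&10&3&4\\
3&1&\theta&2&17-\theta
\end{array}
\]
Both $s$ and $s'$ are non-monotone. The only positive excess is $e_{12}(s)=2/20$.
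\end{example}

In a direction-ordered code, the interval $[3/20,(3+\theta)/20)$ shows $d$ in state 1 and letters of $S$ in states 2 and 3. On this cell, (b) forces $s$ in state 2, and (a) then forces $s'$ in state 3. Since $f_3(s')=2/20$, a tight code requires $\theta\le2$. For $\theta\le2$, the following code is tight; each column is a word.
\[
\begin{array}{c|cccccccccc}
20\pi&1&\theta&2-\theta&\theta&7-\theta&2&3&1&3&1\\\hline
w_1&d&d&d&d&d&s&s&s'&s&i\\
w_2&d&d&d&s&s&s&s'&s&i&i\\
w_3&d&s&s'&s'&i&i&i&i&i&i
\end{array}
\]

\section{Existence and Form of Optimal Communication}\label{sec:optimal}

\subsection{The Characterization}

Tightness concerns two states at a time. One further condition, on three states, completes the answer.

\begin{definition}
The baseline $f$ is \textbf{all-or-nothing} if there are no $s\in S$ and $j<m<k$ such that
\[
0<e_{jk}(s)<S_m\qquad\text{and}\qquad 0<f_m(s)<S_m.
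\]
\end{definition}

A word that shows $s$ in states $j$ and $k$ shows a letter of $S$ in state $m$. Hence $e_{jk}(s)^+$, like $f_m(s)$, lies between $0$ and $S_m$. The condition requires at least one of the two to be at an end of this range.

\begin{theorem}\label{thm:main}
The set $\mathcal H^{SPD}$ has a greatest element if and only if $f$ is all-or-nothing and \eqref{eq:L} has a nonnegative solution. In that case:
\begin{enumerate}[(i)]
\item A code induces a greatest element if and only if it is tight. In particular, some direction-ordered code does.
\item Let $\pi$ be tight, $h\in\mathcal H^{SPD}$, and $u$ single-crossing. For every decision rule under $h$, some randomized rule under $h_\pi$ gives at least as high an expected utility in every state.
\item For every tight $\pi$, every $s\in S$, and every $K\subseteq\Omega$ with $|K|\ge2$,
\[
\pi\big(K\subseteq B_s(w)\big)=\min_{j,k\in K,\ j<k}e_{jk}(s)^+.
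\]
\end{enumerate}
\end{theorem}

Existence therefore depends on $f$ alone. For rational $f$, Proposition \ref{prop:tight} lets one decide it, and construct a greatest element when there is one, in polynomial time. Part (iii) and the marginals $f_k(s)$ determine the probability of each block by inclusion--exclusion. The receiver's posteriors can thus be read from $f$ without knowing which solution of \eqref{eq:L} is used.

If $|S|\le1$, then $f_m(s)=S_m$, so $f$ is all-or-nothing. A direction-ordered code shows $s$ in states $j<k$ on $W_j\cap W_k$, which has length $(1-D_j-I_k)^+=e_{jk}(s)^+$, so it is tight. This recovers Theorem 3 of CKT.

In Example \ref{ex:running}, states 1 and 3 are not linked, so $f$ is all-or-nothing. A greatest element exists exactly when $\theta\le2$. Neither theorem of CKT covers this range, because there are two non-monotone messages and one of them must pool states. At $\theta=4$, the likelihood ratios of consecutive states are $(\frac3{10},\frac54,3,4)$ and $(\frac13,\frac25,\frac23,\frac{13}4)$. Both are increasing, yet no greatest element exists.

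The characterization is especially restrictive when likelihoods are positive.

\begin{corollary}\label{cor:full}
Suppose $|S|\ge2$ and $f_k(s)>0$ for all $k$ and all $s\in S$. Then $\mathcal H^{SPD}$ has a greatest element if and only if all linked states are adjacent and \eqref{eq:L} has a nonnegative solution. Under any code that induces a greatest element, a non-monotone message and the sender's message together reveal the state up to two adjacent values.
\end{corollary}

\subsubsection{Sketch of the Proof of Theorem \ref{thm:main}}

\paragraph{Necessity.} Consider a receiver who gains from raising her action in state $k$, loses more from doing so in a set $L$ of lower states, and is nearly indifferent elsewhere. She values a code by the probability that it separates $k$ from all of $L$. Receivers with $|L|=1$ force a greatest code to be tight. Receivers with $|L|=2$ want the two lower states to be confused with $k$ on the same occasions. That tends to confuse the two with each other, which tightness limits. These demands and their mirror images can be reconciled only if $f$ is all-or-nothing.

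\paragraph{Sufficiency.} Fix $s$ and a decision rule under a competing structure. Rank the words of a tight code by the position of their $s$-blocks. State by state, assign the competitor's actions to these words in increasing order. Because the tight code pools every pair as little as possible, the actions assigned to a given word decrease with the state. By single crossing, one action does at least as well as this profile in every state of the block. A separate step handles states that can be missing from the middle of a block; the all-or-nothing condition ensures that the competitor's actions can be copied there.

\subsection{When Secrecy Is Costless}

CKT show (Proposition 1 and the construction preceding it) that there is a structure $\bar h$ in which each likelihood $\bar h(x,y|\cdot)$ is a multiple of the indicator of a lower tail if $x\in D$, an upper tail if $x\in I$, and a single state if $x\in S$. They also show that every structure of this form is greatest in $\mathcal H^{PD}$. The next result says when the same value can be delivered in secret.

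\begin{theorem}\label{thm:PD}
Some secret structure is greatest in $\mathcal H^{PD}$ if and only if there are numbers $z(c,s,k)\ge0$, indexed by cells $c$, messages $s\in S$, and states $k\in J_c$, such that
\begin{equation}\label{eq:PD}
\sum_{s\in S}z(c,s,k)=\lambda_c,\qquad
\sum_{k\in J_c}z(c,s,k)\le\lambda_c,\qquad
\sum_{c:\,k\in J_c}z(c,s,k)=f_k(s)
\end{equation}
for all values of the free indices. The structure can then be induced by a direction-ordered code. A sufficient condition is
\begin{equation}\label{eq:proportional}
\sum_{k\in J_c}\frac{f_k(s)}{S_k}\le1\qquad\text{for all cells }c\text{ and all }s\in S.
\end{equation}
\end{theorem}

When $S$ is nonempty, the hypothesis of CKT's Theorem 4 says that the intervals $W_k$ are disjoint, that is, $|J_c|\le1$ for every cell. This is a special case of \eqref{eq:proportional}. Condition \eqref{eq:proportional} lets non-monotone messages be frequent, provided they are varied enough.

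\subsection{Secrecy Alone}

The proof of Theorem \ref{thm:main} never uses that the messages in $S$ are non-monotone, only that \eqref{eq:monotone} leaves them unrestricted. Treating every message in this way removes plausible deniability. There is then a single cell, and \eqref{eq:L} can be solved by hand. Let
\[
\Omega_x^\circ=\{k:0<f_k(x)<1\},\qquad\Omega_x^1=\{k:f_k(x)=1\}.
\]

\begin{theorem}\label{thm:secrecy}
The set of all secret structures has a greatest element, with respect to $\mathcal U$, if and only if every $x\in X$ satisfies at least one of the following:
\begin{enumerate}[(i)]
\item $\sum_kf_k(x)\le1$;
\item $|\Omega_x^\circ|\le1$;
\item $|\Omega_x^\circ|=2$, and every state of $\Omega_x^1$ lies between the two states of $\Omega_x^\circ$.
\end{enumerate}
\end{theorem}

With two states, (ii) or (iii) always holds, in agreement with CKT's Proposition C.1. With three or more states and all likelihoods in $(0,1)$, only (i) is possible. In that case a greatest secret structure exists only if full revelation is feasible.

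\section{Discussions}\label{sec:discussions}

\paragraph{On the Two Conditions.} Neither condition in Theorem \ref{thm:main} implies the other. Example \ref{ex:running} with $\theta>2$ is all-or-nothing and has no tight code. For the converse, take two messages $s$ and $s'$ with likelihoods $(0.8,0.9,0.8)$ and $(0.2,0.1,0.2)$. The code that puts probabilities $0.5$, $0.2$, $0.1$, $0.2$ on the words $sss$, $s'ss$, $ss's$, $sss'$ is tight. But $e_{13}(s)=0.6$ and $f_2(s)=0.9$ both lie strictly between $0$ and $S_2=1$, so no greatest element exists.

\paragraph{On Posterior Geometry.} In the cases solved by CKT, the greatest structure always reveals an interval of states. This is not true in general. Let one message have likelihood $(0.8,0,0.8)$ and two others have likelihood $(0.1,0.5,0.1)$. All three are non-monotone, and a greatest element exists by Theorem \ref{thm:secrecy}. By Theorem \ref{thm:main}(iii), the first message has block $\{1,3\}$ in words of total probability $0.6$.

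\section{Conclusion}\label{sec:conclusion}

In the model of CKT, a sender can serve all single-crossing receivers at once exactly when he can minimize the pooling of every pair of states simultaneously and the baseline is all-or-nothing. Direction-ordered structures suffice whenever this is possible. The results concern the single-crossing order, and they do not describe the frontier when no greatest element exists. Describing that frontier, and deciding when it can be reached by direction-ordered structures, are left for future work.

\appendix
\part*{Appendix}
\numberwithin{equation}{section}
\numberwithin{lemma}{section}

When a message $s\in S$ is fixed, I write $e_{jk}=e_{jk}(s)$ and use the events
\[
E_k=\{w_k=s\},\qquad P_k=\{w_k\in\{s\}\cup I\},\qquad Q_k=\{w_k\in\{s\}\cup D\}.
\]
For $j<k$, the definition of a word gives $P_j\cap Q_k=E_j\cap E_k$. Since $\pi(P_j)+\pi(Q_k)-1=e_{jk}$, every code satisfies
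\[
\pi(E_j\cap E_k)=e_{jk}+\pi(P_j^c\cap Q_k^c).\tag{$*$}
\]
Hence a code is tight if and only if every word in its support satisfies, for all $s\in S$ and $j<k$:
\begin{itemize}
\item[(T1)] if $w_j=w_k=s$, then $j$ and $k$ are linked by $s$;
\item[(T2)] if $j$ and $k$ are linked by $s$, then $w_j\in\{s\}\cup I$ or $w_k\in\{s\}\cup D$.
\end{itemize}
For a word whose frame is a cell $c$, these conditions say exactly that each $B_s(w)$ is admissible for $(c,s)$. Condition (T2) also implies:
\begin{itemize}
\item[(T3)] if $j$ and $k$ are linked by $s$, $j<m<k$, and $w_m\in S$, then $w_j=s$ or $w_k=s$.
\end{itemize}
Reversing the orders of states and actions and exchanging $D$ with $I$ preserves single crossing and \eqref{eq:monotone}. ``By symmetry'' refers to this reversal.

\section{Proofs for Section \ref{sec:pooling}}

\subsection{Proof of Lemma \ref{lem:codes}}

\begin{proof}
The $Y$-marginal of $h_\pi$ is $\pi$ in every state, and \eqref{eq:monotone} follows from the definition of a word.

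Let $h\in\mathcal H^{SPD}$ have $Y$-marginal $g$. For $g(y)>0$, the likelihoods $h(x,y|k)/g(y)$ sum to one over $x$, decrease in $k$ for $x\in D$, and increase in $k$ for $x\in I$. The painting construction gives a distribution $\pi_y$ over words with these marginals. Then $\pi=\sum_yg(y)\pi_y$ is a code. After observing $(x,w)$, draw $y$ with probability $g(y)\pi_y(w)/\pi(w)$. In state $k$, the pair $(x,y)$ has probability $g(y)\pi_y(w_k=x)=h(x,y|k)$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:bound}}

\begin{proof}
The inequality follows from $(*)$. If $D_j+I_k\ge1$, then $W_j\cap W_k$ is empty and any direction-ordered code attains it. Suppose $D_j+I_k<1$.

Add a symbol $\star$ to $S$. Extend $f_j|_S$ to a measure $\phi$ with $\phi(\star)=D_j-D_k$, and $f_k|_S$ to a measure $\phi'$ with $\phi'(\star)=I_k-I_j$. Both have mass $M=1-I_j-D_k$. Let $\gamma$ be a coupling of $\phi$ and $\phi'$ with the least total mass on the diagonal.

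Suppose $\gamma(x,x)>0$. If $\gamma(x',x'')>0$ for some $x',x''\ne x$, moving a small mass from $(x,x)$ and $(x',x'')$ to $(x,x'')$ and $(x',x)$ would lower the diagonal mass. So all mass lies in row $x$ or column $x$, and $\gamma(x,x)=\phi(x)+\phi'(x)-M$. Since this expression is always a lower bound, $\gamma(x,x)=(\phi(x)+\phi'(x)-M)^+$ for every $x$. That is, $\gamma(s,s)=e_{jk}(s)^+$ and $\gamma(\star,\star)=(D_j+I_k-1)^+=0$.

The set $W_k\setminus W_j$ has length $\phi(\star)$; paint it in state $k$ according to $\gamma(\star,\cdot)$. The set $W_j\setminus W_k$ has length $\phi'(\star)$; paint it in state $j$ according to $\gamma(\cdot,\star)$. Paint $W_j\cap W_k$ in both states according to $\gamma$ restricted to $S\times S$. Any painting of the other states completes the required code.
\end{proof}

\subsection{Proof of Proposition \ref{prop:tight}}

The first lemma aligns the frames of a tight code without losing tightness.

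\begin{lemma}\label{lem:uncross}
If there is a tight code, there is one under which each cell $c$ has probability $\lambda_c$.
\end{lemma}

\begin{proof}
Write $(p(w),q(w))$ for the frame of $w$. The tight codes form a compact set, so one of them, $\pi$, maximizes the expectation of $p(w)q(w)$. Suppose its support contains words $v$ and $w$ with
\begin{equation}\label{eq:nested}
p(w)<p(v)\le q(v)<q(w).
\end{equation}
Then $v$ begins with some $d\in D$ and ends with some $i\in I$. Form a directed graph on $S\cup\{d,i\}$ with an arc from $v_k$ to $w_k$ for each $k$ such that $w_k\in S$ and $v_k\ne w_k$. No arc enters $d$ or $i$.

All arcs entering a given $s\in S$ have the same tail. Indeed, let $j<k$ satisfy $w_j=w_k=s$ and $v_j,v_k\ne s$. By (T1) for $w$, the two states are linked by $s$. By (T2) for $v$, either $v_j\in I$ or $v_k\in D$. In both cases $v_j=v_k$.

Let $C$ be the set of vertices reachable from $i$, including $i$. Then $d\notin C$. By the previous paragraph, an arc has its head in $C$ if and only if it has its tail in $C$. Let $Z=\{k:v_k\in C\}$. It follows that
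\begin{equation}\label{eq:Z}
\text{if }s\in S\text{ and }s\in\{v_k,w_k\},\text{ then }\ k\in Z\iff s\in C.
\end{equation}

Obtain $v'$ and $w'$ from $v$ and $w$ by exchanging their letters in the states of $Z$. The set $Z$ contains every $k>q(v)$ and no $k\le p(v)$. Hence $v'$ and $w'$ are words, with frames $(p(v),q(w))$ and $(p(w),q(v))$. By \eqref{eq:Z}, the two $s$-blocks are exchanged if $s\in C$ and are unchanged otherwise.

Moving a small probability $\varepsilon$ from each of $v,w$ to each of $v',w'$ therefore gives another tight code. It raises the objective by $\varepsilon(p(v)-p(w))(q(w)-q(v))>0$, a contradiction.

So \eqref{eq:nested} never occurs, and the frames in the support form a chain in the product order. The events $\{p\ge j\}$ and $\{q\ge k\}$ are then nested on the support, and $\pi(p\ge j,\,q\ge k)=\min\{D_j,1-I_k\}$ for all states $j,k$. Direction-ordered codes satisfy the same formula and have the same marginals for $p$ and $q$. The distributions over frames thus coincide.
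\end{proof}

The second lemma describes the admissible sets.

\begin{lemma}\label{lem:blocks}
Suppose the family $\mathcal B$ of admissible sets for $(c,s)$ is nonempty. Let $F$ be its intersection, and let $U$ be the set of states that lie in some but not all of its members. Then either $|B\cap U|\le1$ for all $B\in\mathcal B$, or $|U\setminus B|\le1$ for all $B\in\mathcal B$. Moreover, $|\mathcal B|\le n+1$, and there are integers $b^-,b^+$ such that
\begin{equation}\label{eq:family}
\mathcal B=\{B:F\subseteq B\subseteq F\cup U,\ b^-\le|B|\le b^+\}.
\end{equation}
\end{lemma}

\begin{proof}
Two unlinked states of $U$ are never both in an admissible set, and two linked states of $U$ are never both outside it.

Let $j,m,k\in U$ be distinct, in any order, with $j$ and $m$ linked. Suppose $m$ and $k$ are not linked. Then $k\in B$ implies $m\notin B$, which implies $j\in B$. Some admissible set contains $k$, and hence $j$, so $j$ and $k$ are linked. Some admissible set omits $j$, and hence $k$, which is a contradiction. Thus a pair in $U$ that shares a state with a linked pair in $U$ is linked. Either no pair in $U$ is linked or every pair is, which gives the two alternatives.

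In the first alternative, $\mathcal B$ consists of all the sets $F\cup\{k\}$ with $k\in U$, and possibly $F$. In the second, it consists of all the sets $(F\cup U)\setminus\{k\}$ with $k\in U$, and possibly $F\cup U$. The remaining claims follow.
\end{proof}

I also use the following standard fact, which follows from the total unimodularity of bipartite incidence matrices (Schrijver, 1986, Chapter 19).
\begin{itemize}
\item[(TU)] A polytope of matrices defined by integer bounds on entries, row sums, and column sums has integer vertices.
\end{itemize}

\begin{proof}[Proof of Proposition \ref{prop:tight}]
Clearly (ii) implies (i). Given (i), take $\pi$ from Lemma \ref{lem:uncross}, and let $z(c,s,B)$ be the probability that the frame is $c$ and $B_s(w)=B$. By (T1) and (T2), only admissible sets receive weight, and \eqref{eq:L} holds.

Given (iii), fix a cell $c$ and put
\[
\xi_{ks}=\frac1{\lambda_c}\sum_{B\ni k}z(c,s,B),\qquad k\in J_c,\ s\in S.
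\]
The first line of \eqref{eq:L} makes column $s$ a convex combination of indicators of admissible sets. So its entries lie in $[0,1]$, equal one on $F$, vanish outside $F\cup U$, and have a sum between $b^-$ and $b^+$, where these objects are those of \eqref{eq:family} for $(c,s)$. The second line makes each row sum to one.

By (TU), $\xi$ is a convex combination of zero-one matrices with the same properties. Each such matrix assigns one letter of $S$ to every state of $J_c$, and by \eqref{eq:family} all the resulting blocks are admissible. Divide the interval of cell $c$ in the proportions of this combination, and paint each part with the corresponding letters. By the third line of \eqref{eq:L}, doing so in every cell gives a direction-ordered code. It satisfies (T1) and (T2), which proves (ii).

For the last claim, conditions (a) and (b) are clauses with at most two literals in the variables $\mathbf 1\{k\in B\}$. Their at most $n+1$ solutions can be listed in polynomial time, by fixing the variables one at a time and discarding branches that fail a 2-satisfiability test. Solving \eqref{eq:L} and writing each $\xi$ as a convex combination of polynomially many vertices take polynomial time by linear programming (Schrijver, 1986, Chapters 13 and 14). The resulting painting has polynomially many pieces.
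\end{proof}

\section{Proofs for Section \ref{sec:optimal}}

\subsection{Proof of Theorem \ref{thm:main}}

For a state $k$ and a nonempty set $L$ of states lying entirely below $k$ or entirely above $k$, let
\[
\beta_{k,L}(h)=\sum_{x,y}\Big(h(x,y|k)-2\sum_{l\in L}h(x,y|l)\Big)^+.
\]
For a code, $\beta_{k,L}(h_\pi)=\pi(w_k\ne w_l\text{ for all }l\in L)$.

\begin{lemma}\label{lem:bets}
If $V_u(h)\ge V_u(h')$ for all $u\in\mathcal U$, then $\beta_{k,L}(h)\ge\beta_{k,L}(h')$.
\end{lemma}

\begin{proof}
By symmetry, let $L$ lie below $k$. For $0<\varepsilon<1/n$, let $r$ equal $-2$ on $L$, $-\varepsilon$ on the other states below $k$, $1$ at $k$, and $\varepsilon$ above $k$. Set $u(a_0,l)=0$, and $u(a,l)=r(l)/\mu(l)$ for $a>a_0$. Give all actions below $a_0$ one constant payoff, lower than all of these numbers. Then $u$ is single-crossing, and $\sum_lr(l)<0$, so $u\in\mathcal U$. Its value $V_u(h)=\sum_{x,y}(\sum_lr(l)h(x,y|l))^+$ tends to $\beta_{k,L}(h)$ as $\varepsilon\to0$.
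\end{proof}

\begin{lemma}\label{lem:necessity}
If $h_\pi$ is greatest in $\mathcal H^{SPD}$, then $\pi$ is tight and $f$ is all-or-nothing.
\end{lemma}

\begin{proof}
For $j<k$, every code satisfies
\begin{equation}\label{eq:pairbet}
\beta_{k,\{j\}}(h_\pi)=1-D_k-I_j-\sum_{s\in S}\pi(w_j=w_k=s).
\end{equation}
Lemmas \ref{lem:bound} and \ref{lem:bets} therefore show that $\pi$ is tight.

Fix $s$ and $j<m<k$ with $e_{jk}>0$ and $0<f_m(s)<S_m$. It remains to show that $e_{jk}\ge S_m$.

\medskip\noindent\textbf{Claim.} If $m$ and $k$ are linked, then $j$ and $m$ are linked and $1-f_j(s)-I_j\le D_m$.

\medskip
Write $N_l=P_l^c$. Consider any code $\pi'$ under which $N_j\cup N_m\subseteq Q_k$ almost surely; by (T2), $\pi$ is one. Split the event that $w_k$ differs from both $w_j$ and $w_m$ according to $w_k$.
\begin{itemize}
\item If $w_k\in D$, the event does not occur.
\item If $w_k\in I$, it occurs exactly when $w_m\notin I$. This contributes $I_k-I_m$.
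\item If $w_k\in S\setminus\{s\}$, the word is outside $Q_k$, so $w_j=w_m=s$. This contributes $S_k-f_k(s)$.
\item If $w_k=s$, it occurs exactly on $N_j\cap N_m$. Since $\{w_k\in D\}\subseteq N_j\cap N_m\subseteq Q_k$, this contributes $\pi'(N_j\cap N_m)-D_k$.
\end{itemize}
By Lemma \ref{lem:bets} with $L=\{j,m\}$, the code $\pi$ maximizes $\pi'(N_j\cap N_m)$ among such codes.

Take the direction-ordered code that paints $s$ at the right ends of $W_j$ and $W_m$ and at the left end of $W_k$. In it, $N_j$, $N_m$, and $Q_k$ are initial segments of $[0,1)$. The last is the longest, because its length exceeds that of $N_l$ by $e_{lk}>0$ for $l=j,m$. This code is among those considered, so
\[
\pi(N_j\cap N_m)=\min\{\pi(N_j),\pi(N_m)\}.
\]

Thus $N_j$ and $N_m$ are nested on the support of $\pi$, and their union has lower probability than $Q_k$. Some word in the support lies in $P_j\cap P_m\cap Q_k$, and so has $w_j=w_m=w_k=s$. By (T1), $j$ and $m$ are linked. By (T2), $N_j\subseteq Q_m$ on the support.

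Since $f_m(s)<S_m$, some word in the support has $w_m\in S\setminus\{s\}$. It lies in $N_m$ but not in $Q_m$, and hence not in $N_j$. The nesting must therefore be $N_j\subseteq N_m$. So $N_j\subseteq N_m\cap Q_m=\{w_m\in D\}$ on the support, and taking probabilities proves the claim.

\medskip
By symmetry, if $j$ and $m$ are linked, then $m$ and $k$ are linked and $1-f_k(s)-D_k\le I_m$. Since $f_m(s)>0$, some word in the support has $w_m=s$. By (T3) and (T1), $m$ is linked to $j$ or to $k$. Hence it is linked to both, and both inequalities hold. Adding them gives $1-e_{jk}\le D_m+I_m$, that is, $e_{jk}\ge S_m$.
\end{proof}

The next lemma is the finite form of the observation of Quah and Strulovici (2009).

\begin{lemma}\label{lem:constant}
Let $u$ be single-crossing, $k_1<\dots<k_r$ states, and $b_1\ge\dots\ge b_r$ actions. There is $b\in\{b_1,\dots,b_r\}$ with $u(b,k_t)\ge u(b_t,k_t)$ for all $t$.
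\end{lemma}

\begin{proof}
The case $r=1$ is trivial. Suppose $b\in\{b_1,\dots,b_{r-1}\}$ works for the first $r-1$ states. If $u(b,k_r)\ge u(b_r,k_r)$, keep $b$. Otherwise the lower action $b_r$ is strictly better than $b$ in state $k_r$. By single crossing it is strictly better in all lower states, so $b_r$ works.
\end{proof}

\begin{lemma}\label{lem:sufficiency}
If $f$ is all-or-nothing and $\pi$ is tight, then $\pi$ has properties (ii) and (iii) of Theorem \ref{thm:main}.
\end{lemma}

\begin{proof}
For (ii), Lemma \ref{lem:codes} allows the competitor to be a code $\pi'$ with a randomized decision rule. Draw $w'$ from $\pi'$. Fix a baseline message $x$, and let $\alpha$ be the random action taken after $(x,w')$. Message $x$ contributes $\mathbb E[\mathbf 1\{w'_k=x\}u(\alpha,k)]$ to the payoff in state $k$. It suffices to match or exceed these contributions, in all states at once, for each $x$ separately.

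For $x\in D\cup I$, the block $B_x$ is a tail of $\Omega$, and its distribution is determined by $f$. The receiver matches the contributions by drawing her action from the distribution of $\alpha$ conditional on the block she observes.

Now fix $x=s\in S$, write $B=B_s$, and define measures on $A$ by
\[
\nu_k(a)=\Pr(w'_k=s,\ \alpha=a).
\]
Unless stated otherwise, words and events below are taken in the support of $\pi$. A linked pair $j<k$ \emph{spans} $m$ if $j<m<k$. Call $m$ \emph{exceptional} if $0<f_m(s)<S_m$ and some linked pair spans it. Call $m$ \emph{regular} if $f_m(s)>0$ and it is not exceptional. Every state in a block is of one of these two kinds.

\medskip\noindent\textbf{Step 1: The shape of blocks.}
Suppose a block has states on both sides of a regular state $m$. They are linked by (T1), so $f_m(s)=S_m$. As $w_m\in S$, the block contains $m$.

Next, for $j<m<k$,
\begin{equation}\label{eq:gap}
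S_m-e_{jk}=(D_j-D_m)+(I_k-I_m)+(S_j-f_j(s))+(S_k-f_k(s)),
\end{equation}
and each term on the right is nonnegative. Let $m$ be exceptional, let $G_m=\{w_m\in S\}$, and let $j<k$ be any linked pair spanning $m$. Since $f$ is all-or-nothing, $e_{jk}=S_m$. By \eqref{eq:gap}, $j$ and $k$ are regular. Under any code, $E_j\cap E_k$ is contained in $G_m$ and has probability at least $e_{jk}=S_m$. Hence
\begin{equation}\label{eq:G}
E_j\cap E_k=G_m\quad\text{almost surely, under both $\pi$ and $\pi'$.}
\end{equation}

Suppose a state $l\ne m$ lies in the block of some word of $G_m$. That block contains $j$ and $k$, so $l$ forms a linked pair spanning $m$ with one of them. The previous paragraph, applied to this pair, shows that $l$ is regular and lies in the block of every word of $G_m$. Thus $B(w)\setminus\{m\}$ is a fixed set $\Gamma_m$ on $G_m$. It consists of regular states and has members on both sides of $m$.

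The events $G_m$ of distinct exceptional states are disjoint. Otherwise, a word in $G_m\cap G_{m'}$ would have a block containing a linked pair that spans both states. By \eqref{eq:G}, $G_m=G_{m'}\supseteq E_{m'}\neq\emptyset$. This would put the exceptional state $m'$ in $\Gamma_m$.

\medskip\noindent\textbf{Step 2: Ranking the words.}
Let $\sigma(w)=\min B(w)+\max B(w)$, with $\sigma(w)=0$ for an empty block. By Step 1, $\sigma$ is constant on $G_m$ for each exceptional $m$.

Let $j<k$ be regular and linked, and take $v\in E_j\setminus E_k$ and $w\in E_j\cap E_k$. Step 1 gives $\max B(v)<k\le\max B(w)$. Suppose $l=\min B(w)$ were below $\min B(v)$. Then $l<j<k$, the states $l$ and $k$ are linked, $v_j=s$, and $v_l,v_k\ne s$. This contradicts (T3). Hence $\min B(v)\le\min B(w)$, and $\sigma(v)<\sigma(w)$. By symmetry, every word of $E_k\setminus E_j$ has a strictly higher score than every word of $E_j\cap E_k$.

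Draw $w$ from $\pi$ together with an auxiliary action $\tilde\alpha$ such that, for each exceptional $m$ and each $a$,
\begin{align*}
\Pr(E_m,\ \tilde\alpha=a)&=\nu_m(a),\\
\Pr(G_m\setminus E_m,\ \tilde\alpha=a)&=\Pr(w'_m\in S\setminus\{s\},\ \alpha=a).
\end{align*}
This is possible because the total masses agree and the $G_m$ are disjoint. Set $\tilde\alpha=a_0$ outside these events. Add an independent uniform variable $\tau$, and rank outcomes lexicographically by $(\sigma,\tilde\alpha,\tau)$.

The rank has no atoms. So for any event $E$ determined by $w$, and any measure $\nu$ on $A$ of mass $\Pr(E)$, there is an action on $E$ that is nondecreasing in the rank and equals $a$ with probability $\nu(a)$. Call it the \emph{increasing arrangement} of $\nu$ on $E$. We have also shown that, for regular linked $j<k$, the event $E_j\cap E_k$ is an upper segment of $E_j$ and a lower segment of $E_k$.

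\medskip\noindent\textbf{Step 3: Assigning actions.}
For regular $k$, let $\alpha_k$ be the increasing arrangement of $\nu_k$ on $E_k$. For exceptional $m$, let $\alpha_m=\tilde\alpha$ on $E_m$. In both cases $\Pr(E_k,\ \alpha_k=a)=\nu_k(a)$.

Let $j<k$ be regular and linked. Let $\rho$ be a measure on $A$ of mass $e_{jk}$ with $\rho\le\nu_j$ and $\rho\le\nu_k$ pointwise, and let $R$ be its increasing arrangement on $E_j\cap E_k$. Then
\begin{equation}\label{eq:sandwich}
\alpha_j\ge R\ge\alpha_k\quad\text{almost surely on }E_j\cap E_k.
\end{equation}
Indeed, for each $a$, the events $\{R\ge a\}$ and $\{\alpha_j\ge a\}$ are upper segments of $E_j$. The first has no greater probability, so it is contained in the second almost surely. Likewise $\{R\le a\}$ and $\{\alpha_k\le a\}$ are lower segments of $E_k$, and the first is contained in the second.

Such a $\rho$ exists. The measure $\rho_{jk}(a)=\Pr(w'_j=w'_k=s,\ \alpha=a)$ is bounded by $\nu_j$ and $\nu_k$, and has mass at least $e_{jk}$ by Lemma \ref{lem:bound}, so it can be scaled down. Hence $\alpha_j\ge\alpha_k$ almost surely on $E_j\cap E_k$.

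Now let $m$ be exceptional, and let $j<m<k$ with $j,k\in\Gamma_m$. By \eqref{eq:G} for $\pi'$, we have $\Pr(G_m,\ \tilde\alpha=a)=\rho_{jk}(a)$. Since $\sigma$ is constant on $G_m=E_j\cap E_k$, the action $\tilde\alpha$ is nondecreasing in the rank there. So \eqref{eq:sandwich} holds with $R=\tilde\alpha$, and $\alpha_j\ge\alpha_m\ge\alpha_k$ almost surely on $E_m$.

A block contains at most one exceptional state. Therefore, almost surely, $\alpha_k$ is nonincreasing in $k$ along $B(w)$.

\medskip\noindent\textbf{Step 4: The decision rule.}
After observing $(s,w)$, the receiver draws $(\tilde\alpha,\tau)$ conditional on $w$ and computes $(\alpha_k)_{k\in B(w)}$. None of this requires knowing the state. She takes the action $b$ that Lemma \ref{lem:constant} provides for this profile. In state $k$, message $s$ contributes
\[
\mathbb E[\mathbf 1_{E_k}u(b,k)]\ge\mathbb E[\mathbf 1_{E_k}u(\alpha_k,k)]=\sum_a\nu_k(a)u(a,k),
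\]
which is its contribution under the competing rule. This proves (ii).

\medskip\noindent\textbf{Step 5: The formula.}
Tightness gives $\pi(K\subseteq B)\le e_{jk}^+$ for all $j<k$ in $K$. This proves (iii) if some pair in $K$ is unlinked. Otherwise, it suffices to find a pair in $K$ with $\bigcap_{l\in K}E_l=E_j\cap E_k$. If all states of $K$ are regular, Step 1 shows that $\min K$ and $\max K$ form such a pair. If $m\in K$ is exceptional, every other state of $K$ shares some block with $m$, and so lies in $\Gamma_m$. The intersection is then $E_m$, which equals $E_m\cap E_l$ for any other $l\in K$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\textbf{Only if.} If a greatest element exists, Lemma \ref{lem:codes} gives one of the form $h_\pi$. By Lemma \ref{lem:necessity}, $f$ is all-or-nothing and $\pi$ is tight. By Proposition \ref{prop:tight}, \eqref{eq:L} has a nonnegative solution.

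\medskip\noindent\textbf{If.} Proposition \ref{prop:tight} provides a direction-ordered tight code. By Lemma \ref{lem:sufficiency}, every tight code satisfies (ii) and (iii). Averaging (ii) over the prior shows that every tight code induces a greatest element. Together with Lemma \ref{lem:necessity}, this proves (i).
\end{proof}

\subsection{Proof of Corollary \ref{cor:full}}

\begin{proof}
The hypotheses give $0<f_k(s)<S_k$ for all $k$ and $s\in S$. By \eqref{eq:gap}, $e_{jk}(s)<S_m$ whenever $j<m<k$. So $f$ is all-or-nothing exactly when no two non-adjacent states are linked. The claims follow from Theorem \ref{thm:main} and (T1).
\end{proof}

\subsection{Proof of Theorem \ref{thm:PD}}

\begin{proof}
\textbf{Only if.} By Lemma \ref{lem:codes}, some $h_\pi$ is greatest in $\mathcal H^{PD}$. For $j<k$, the form of $\bar h$ gives
\[
\beta_{k,\{j\}}(\bar h)=S_k+I_k-I_j=1-D_k-I_j.
\]
Lemma \ref{lem:bets} and \eqref{eq:pairbet} then give $\pi(w_j=w_k=s)=0$ for all $s\in S$. Thus no states are linked, $\pi$ is tight, and the admissible sets are those with at most one element. Take a solution of \eqref{eq:L} from Proposition \ref{prop:tight}, and put $z(c,s,k)=z(c,s,\{k\})$. These numbers satisfy \eqref{eq:PD}.

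\medskip\noindent\textbf{If.} In each cell, the matrix $z(c,s,k)/\lambda_c$, with rows indexed by $k\in J_c$, has row sums one and column sums at most one. By (TU), it is a convex combination of assignments of distinct letters of $S$ to the states of $J_c$. Painting each cell accordingly gives a direction-ordered code in which every $s$-block has at most one state. The induced structure is secret and has the form of $\bar h$, so it is greatest in $\mathcal H^{PD}$.

\medskip
Finally, $\sum_{c:\,k\in J_c}\lambda_c=S_k$. Under \eqref{eq:proportional}, the numbers $z(c,s,k)=\lambda_cf_k(s)/S_k$ therefore satisfy \eqref{eq:PD}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:secrecy}}

\begin{proof}
The proofs of Lemmas \ref{lem:codes} and \ref{lem:bound}, Proposition \ref{prop:tight}, and Theorem \ref{thm:main} use only that the messages in $D$ are decreasing, that those in $I$ are increasing, and that feasibility means secrecy together with \eqref{eq:monotone}. They therefore apply with $D=I=\emptyset$ and $S=X$.

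In this case $S_k=1$, $e_{jk}(x)=f_j(x)+f_k(x)-1$, and the only cell has $J_c=\Omega$. The second line of \eqref{eq:L} follows from the third. So a greatest element exists if and only if every $x$ has two properties:
\begin{itemize}
\item[(P1)] some random admissible set contains each state $k$ with probability $f_k(x)$;
\item[(P2)] there are no $j<m<k$ with both $e_{jk}(x)$ and $f_m(x)$ in $(0,1)$.
\end{itemize}

\noindent\textbf{If.} Under (i), no states are linked by $x$. Then (P2) holds, and singletons together with the empty set give (P1).

Under (ii) or (iii), let the random set consist of $\Omega_x^1$ and a random subset of $\Omega_x^\circ$ with the required marginals. If $\Omega_x^\circ$ has two states, make their joint inclusion as unlikely as possible. Every pair $j<k$ is then included with probability $e_{jk}(x)^+$, so by the identity $(*)$ the set is almost surely admissible. This gives (P1). For (P2), take $j<m<k$ with $m\in\Omega_x^\circ$. Under (ii), $e_{jk}(x)$ is an integer. Under (iii), the likelihood of $x$ vanishes on one side of $m$, so $e_{jk}(x)\le0$.

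\medskip\noindent\textbf{Only if.} Suppose (P1) and (P2) hold. If $j\in\Omega_x^1$ and $j<m<k$ with $m,k\in\Omega_x^\circ$, then $e_{jk}(x)=f_k(x)\in(0,1)$, contrary to (P2). By symmetry, each state of $\Omega_x^1$ has at most one state of $\Omega_x^\circ$ on each side. This gives (iii) when $|\Omega_x^\circ|=2$, and gives $\Omega_x^1=\emptyset$ when $|\Omega_x^\circ|\ge3$.

In the latter case, (P1) places $\Omega_x^\circ$ inside the set $U$ of Lemma \ref{lem:blocks}. The first alternative of that lemma gives (i). Under the second, any $j<m<k$ in $\Omega_x^\circ$ satisfy
\[
(1-f_j(x))+(1-f_m(x))+(1-f_k(x))\le1.
\]
Then $0<1-f_m(x)\le e_{jk}(x)<1$, contrary to (P2).
\end{proof}

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{2pt}}
\item Cavounidis, C., M. Furlan, and A. Georgiadis-Harris (2025). ``If You Know You Know.'' arXiv:2506.12416.
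\item Cheng, X., Y. Kim, and M. P. H. Tam (2026). ``Secret Communication with Plausible Deniability.'' arXiv:2605.09029.
\item Dall'Aglio, G. (1972). ``Fr\'echet Classes and Compatibility of Distribution Functions.'' \emph{Symposia Mathematica} 9.
\item Ercan, E. (2026). ``Vector Balancing in Convex Order.'' arXiv:2609.38228.
\item Green, J. R., and N. L. Stokey (2022). ``Two Representations of Information Structures and Their Comparisons.'' \emph{Decisions in Economics and Finance} 45.
\item He, K., F. Sandomirskiy, and O. Tamuz (2026). ``Private Private Information.'' \emph{Journal of Political Economy}.
\item Jewitt, I. (2007). ``Information Order in Decision and Agency Problems.'' Working paper, Nuffield College.
\item Kim, Y. (2023). ``Comparing Information in General Monotone Decision Problems.'' \emph{Journal of Economic Theory} 211.
\item Lauzier, J.-G., L. Lin, and R. Wang (2023). ``Pairwise Counter-Monotonicity.'' arXiv:2302.11701.
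\item Lehmann, E. L. (1988). ``Comparing Location Experiments.'' \emph{Annals of Statistics} 16.
\item Quah, J. K.-H., and B. Strulovici (2009). ``Comparative Statics, Informativeness, and the Interval Dominance Order.'' \emph{Econometrica} 77.
\item Schrijver, A. (1986). \emph{Theory of Linear and Integer Programming}. Wiley.
\item Shannon, C. E. (1949). ``Communication Theory of Secrecy Systems.'' \emph{Bell System Technical Journal} 28.
\item Strack, P., and K. H. Yang (2024). ``Privacy-Preserving Signals.'' \emph{Econometrica} 92.
\end{list}

\end{document}
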